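# Priority Levels in Proportional Allocation: Tight Bounds for Anonymous Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional allocation algorithm of Agrawal, Mirrokni and Zadimoghaddam finds a $(1-\delta)$-approximate fractional matching of impressions to $n$ advertisers in $O(\log n/\delta^2)$ rounds. It sorts the advertisers into that many priority levels, and each impression treats advertisers of the same level equally. We show that this anonymity property alone forces the bound. For large $n$ and $n^{-1/1000}\le\delta\le\delta_0$, where $\delta_0$ is an absolute constant, there is a graph on which every $(1-\delta)$-approximate allocation needs $\Omega(\log n/\delta^2)$ levels. This holds however the levels are computed and whatever rule each impression applies to them.

In the same range we prove three further results. With entropy weight $\lambda\le 1/(8\ln n)$, the lower bound is $\Omega(\min\{\log n/\delta^2,1/(\lambda\delta)\})$. With edge weights in $[1,W]$, where $\log_2W\le n^{1/1000}$, the optimal number of levels is $\Theta(\log n\log(2W)/\delta^2)$. Finally, $\Omega(\log n/\delta^2)$ rounds are needed by two families of memoryless dynamics: stable dynamics with any symmetric substitutes rule, and proportional allocation with any fixed monotone multiplicative update.

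## 1. Introduction

A large ad-serving system cannot store a separate decision for every impression. It stores a short label for each advertiser, and an arriving impression is divided according to the labels of the advertisers that want it. Two costs of such a scheme are the number of different labels and the number of rounds spent finding them.

Agrawal, Mirrokni and Zadimoghaddam (2018), henceforth AMZ, analyzed a particularly simple scheme, PropAlloc. Impressions are split in proportion to priority scores. A score is multiplied or divided by $1+\epsilon$ when its advertiser is under- or over-allocated. After $R$ rounds there are at most $2R+1$ distinct scores, and $R=O(\log n/\delta^2)$ suffices for a $(1-\delta)$-approximation. AMZ point to the anonymity of the resulting allocation as a fairness benefit.

One could hope to improve this scheme in several ways. A planner who knows the graph could choose the labels. The proportional rule could be replaced, even by a different rule for each impression. The updates could take larger steps.

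Our first result is that the first two changes together save at most a constant factor in the number of levels. The only assumption is that an impression gives equal shares to neighbors with equal labels. The labels need not even be ordered. The result extends to the entropy-regularized objective with small $\lambda$. It shows that the first round bound of AMZ is tight, and that the second is tight for unit weights and $\delta/\ln n\le\lambda\le1/(8\ln n)$.

Our second result concerns edge weights in $[1,W]$, where the bound of AMZ is polynomial in $W$. Here the number of levels can be improved. A different allocation rule needs only an extra factor $\log(2W)$, and this factor is necessary.

Our third result concerns larger steps. For two families of memoryless dynamics, we show that a short successful run could be rounded to an allocation with few levels. These dynamics therefore need $\Omega(\log n/\delta^2)$ rounds as well. All our lower bounds are for the parameter ranges in the abstract.

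The lower bounds come from one explicit graph with about $1/\delta$ layers. Within a layer, advertisers have about $\log n/\delta$ different degrees, and balancing their loads takes that many labels. Each impression also has many more neighbors in every lower layer than in its own. If a label were reused lower down, anonymity would force the impression to give away more than one unit. The two counts therefore multiply.

### 1.1. Related work

Łącki et al. (2025) refine the analysis of PropAlloc for graphs of low arboricity. Lattanzi et al. (2020) and Lavastida et al. (2021) use its scores as compact predictions for online problems. Cummings et al. (2016) prove that coordinating a constant-factor matching requires broadcasting $\Omega(n)$ bits. Their model is more general than ours, but their bound amounts to a constant number of bits per advertiser. We know of no earlier tight bound on the number of levels.

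Faster algorithms exist outside the classes studied here. Assadi et al. (2022) use $O(\delta^{-1}\log(1/\delta)\log n)$ streaming passes. Cohen and Roghani (2026) compute a fractional matching in $O(\delta^{-1}\log\Delta)$ distributed rounds, for maximum degree $\Delta$, by averaging extragradient iterates. A lower bound of $\log n/\delta^2$ rounds must therefore restrict the algorithm.

The closest iteration lower bounds concern particular methods. Konrad et al. (2026) show that the auction algorithm of Assadi, Liu and Tarjan needs $\Omega(1/\delta^2)$ iterations on a path. He (2026) proves lower bounds at inverse-polynomial error for Sinkhorn scaling and for scaling methods with bounded updates, using inputs whose scaling factors must travel far. Klein and Young (2015) prove bounds with a factor $\delta^{-2}\log n$ for Dantzig–Wolfe methods on general packing problems. These results do not bound the number of levels, and do not cover arbitrary allocation rules.

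Several of our ingredients are standard. The triangular arrangement of layers goes back to Karp et al. (1990), and the edges come from the pairwise independent family of Carter and Wegman (1979). Our weighted algorithm is a smoothed ascending auction in the style of Demange et al. (1986). Multiplicative price steps for weighted matching appear in Zheng and Henzinger (2023).

### 1.2. Organization of the paper

Section 2 defines levels and memoryless schemes. Section 3 gives the hard graph and the weighted algorithm. Section 4 states and proves the results.

## 2. Problem Formulation

An instance is a bipartite graph between impressions and at most $n$ advertisers, with capacities $C_a>0$ and edge weights $r_{ia}\in[1,W]$. We write $N_i$ for the neighbors of impression $i$.

**Allocations and matchings.** An *allocation* is a vector $x\ge0$ on the edges with $\sum_a x_{ia}\le1$ for every $i$. The load of advertiser $a$ is $\mathrm{Alloc}_a=\sum_i x_{ia}$. An allocation whose loads respect the capacities is a *fractional matching*. The objective is

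$$\Phi_\lambda(y)=\sum r_{ia}y_{ia}+\lambda H(y),\qquad H(y)=\sum y_{ia}\ln(1/y_{ia}).$$

An allocation $x$ is *$(1-\delta)$-approximate* if some fractional matching $y\le x$ attains at least $1-\delta$ times the optimum. Thus excess may be discarded in the best possible way, which includes the final trimming steps of AMZ. Unless stated otherwise, $\lambda=0$. For unit weights, the value of $x$ is then $\sum_a\min\{C_a,\mathrm{Alloc}_a\}$.

**Levels.** An allocation *has $K$ levels* if the advertisers can be given labels from a set of size $K$ so that

$$x_{ia}=x_{ib}\quad\text{whenever }a,b\in N_i\text{ have the same label and }r_{ia}=r_{ib}.$$

The labels and the shares may depend on the entire instance. After $R$ rounds, the untrimmed allocations of both algorithms of AMZ have $2R+1$ levels.

**Memoryless schemes.** For these we use unit weights. We also allow an impression to have a real volume $v_i\ge0$, so that $\mathrm{Alloc}_a=\sum_i v_ix_{ia}$. An instance with rational data becomes an ordinary one after scaling and copying impressions.

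Each advertiser has a real score $u_a$, initially $0$. In each round, an impression whose neighbors have scores $u\in\mathbb R^d$ is split according to a probability vector $\sigma(u)$. We require two properties:

- *Symmetry:* permuting the scores permutes the shares.
- *Substitutes:* raising one score never increases another advertiser's share.

Each advertiser then computes its ratio $\rho_a=\mathrm{Alloc}_a/C_a$ and sets $u_a:=F(u_a,\rho_a)$, where $F(u,1)=u$. The maps $\sigma$ and $F$ may be discontinuous and may depend on $n$ and $\delta$.

The scheme is *$\kappa$-stable* if the following holds for every instance, all starting scores and every $\eta\in[\delta,1/2]$. If all ratios lie in $[1-\eta,1+\eta]$ in some round, they lie in $[1-\kappa\eta,1+\kappa\eta]$ in all later rounds.

In logarithmic scores, the proportional rule is $\sigma_a(u)\propto e^{u_a}$. PropAlloc with $\epsilon\le\delta$ is $3$-stable, by the argument of Lemma 1 of AMZ: in each round, a ratio either moves no further from $1$ on its own side or lands in $[(1+\epsilon)^{-2},(1+\epsilon)^2]$.

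## 3. The hard graph and a weighted algorithm

**The graph $G(h,\tau)$.** Let $n$ be large and fix a prime $P\in[n^{1/3}/2,\,n^{1/3}]$. The parameters are an integer $h\ge1$ and a tolerance $0<\tau\le1/100$, with $h\le P^{0.01}$ and $1/\tau\le P^{0.01}$. Put

$$J=\Big\lfloor\frac{\ln P}{400\tau}\Big\rfloor,\qquad M=JP^2,\qquad m_z=\lfloor P^{1/4}e^{100\tau z}\rfloor\quad(1\le z\le J).$$

We have $m_{z+1}\ge(1+100\tau)m_z-1$ and $50\tau m_z\ge1$. Hence

$$hJ\le P^{0.03},\qquad m_z\le P^{1/2},\qquad m_{z+1}\ge(1+50\tau)m_z.\tag{1}$$

There are layers $1,\dots,h$. Layer $j$ has $J$ groups of advertisers $A_{j,1},\dots,A_{j,J}$ and $J$ groups of impressions. Every group is a copy of $\mathbb F_P^2$. Each layer thus has $M$ vertices on either side, and $hM\le n$. All capacities and weights are $1$.

For $1\le m\le P$, the pattern $E_m$ joins impression $(\alpha,\mu)$ to advertiser $(s,t)$ when

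$$(t-\alpha s-\mu)\bmod P\in\{0,\dots,m-1\}.$$

It is $mP$-regular on both sides. We join every impression group of layer $j'$ to $A_{j,z}$ by $E_m$, where

$$m=\begin{cases}m_z&\text{if }j'=j,\\ P&\text{if }j'=j+1,\\ \lceil P^{3/4}\rceil&\text{if }j'\ge j+2.\end{cases}$$

There are no edges when $j'<j$.

An advertiser $a\in A_{j,z}$ has $d_a=Jm_zP$ neighbors in its own layer. Put $y^*_{ia}=1/d_a$ on these edges and $y^*_{ia}=0$ elsewhere. Each impression then gives $1/J$ to each advertiser group of its layer. So $y^*$ is a perfect fractional matching, and the graph has a perfect matching.

**Algorithm for weighted instances.** Given $\delta\in(0,1]$, let

$$\gamma=\frac{\delta^2}{3\ln(n+1)},\qquad \varphi(t)=\frac1n\max\big\{0,\ (n+1)^{(1+\delta-t)/\delta}-1\big\}.$$

The function $\varphi$ is continuous and nonincreasing. It exceeds $1$ for $t<1$ and vanishes for $t\ge1+\delta$. For a price $p$, write $p^+=p+\gamma(1+p)$.

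> **Algorithm 1.** Start with $p_a=0$ for all advertisers.
>
> **Step 1.** For each impression $i$, let $\nu_i$ be the least $\nu\ge0$ with $\sum_{a\in N_i}\varphi((p_a+\nu)/r_{ia})\le1$. Set $x_{ia}=\varphi((p_a+\nu_i)/r_{ia})$ and $x^-_{ia}=\varphi((p^+_a+\nu_i)/r_{ia})$.
>
> **Step 2.** If some advertiser $a$ has $\sum_i x^-_{ia}\ge C_a$, set $p_a:=p_a^+$ and return to Step 1. Otherwise output $x$.

The prices serve as labels. The smoothing on an edge scales with its weight, which is what permits a geometric grid of prices.

## 4. Analysis

### 4.1. Main results

Call $(n,\delta)$ *admissible* if $n\ge n_0$ and $n^{-1/1000}\le\delta\le\delta_0$, for suitable constants $n_0$ and $\delta_0>0$. In Theorem 3(a) the constants may depend on $\kappa$. Elsewhere they are absolute.

**Theorem 1.** *Let $(n,\delta)$ be admissible and $0\le\lambda\le1/(8\ln n)$. There is an instance with at most $n$ advertisers, unit capacities and weights, and a perfect matching, on which every $(1-\delta)$-approximate allocation for $\Phi_\lambda$ needs*

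$$\Omega\Big(\min\Big\{\frac{\log n}{\delta^2},\ \frac1{\lambda\delta}\Big\}\Big)$$

*levels. For $\lambda=0$ the bound is $\Omega(\log n/\delta^2)$.*

**Theorem 2.** *Let $\lambda=0$.*

*(a) For every instance with weights in $[1,W]$ and every $\delta\in(0,1/3]$, Algorithm 1 returns a $(1-3\delta)$-approximate allocation with $O(\log(2n)\log(2W)/\delta^2)$ levels.*

*(b) If $(n,\delta)$ is admissible and $\log_2W\le n^{1/1000}$, then on some such instance every $(1-\delta)$-approximate allocation needs $\Omega(\log n\log(2W)/\delta^2)$ levels.*

**Theorem 3.** *Fix $\kappa\ge1$. There is a constant $c>0$ such that the following hold for admissible $(n,\delta)$ and $R=\lfloor c\log n/\delta^2\rfloor$.*

*(a) There is an instance on which, for every $\kappa$-stable memoryless scheme, no convex combination of the allocations of rounds $0,\dots,R$ is $(1-\delta)$-approximate.*

*(b) Consider the proportional rule with $F(u,\rho)=u+g(\rho)$, where $g$ is any nonincreasing function with $g(1)=0$. Stability is not assumed. There is an instance on which none of the allocations of rounds $0,\dots,R$ is $(1-\delta)$-approximate.*

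*Both instances have unit weights, rational data and at most $n$ advertisers.*

**Remark 1.** Suppose an algorithm keeps integer labels that start equal and move by $O(1)$ per round, and its output treats equal final labels equally. Then Theorems 1 and 2(b) bound its number of rounds from below, even if it knows the graph. This covers both algorithms of AMZ for every $\epsilon$.

Their Theorem 1 gives $O(\log(n/\delta)/\delta^2)$ rounds, which is therefore tight for admissible $(n,\delta)$. For unit weights, their Theorem 2 gives $O((1+\lambda\log\bar N)^2/(\lambda\delta))$ rounds, where $\bar N$ is the largest ratio of an advertiser's degree to its capacity. Our instance has $\bar N\le n$, so this is tight for $\delta/\ln n\le\lambda\le1/(8\ln n)$. Our Theorem 2(a) bounds levels only, and we do not claim a matching round bound for Algorithm 1.

### 4.2. Counting labels (Proof of Theorem 1)

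We first check that most impressions see a fair sample of any large set of advertisers.

**Lemma 1.** *Let $S$ be a subset of an advertiser group, and let $i$ be uniform in an impression group joined to it by $E_m$. Then $|N_i\cap S|$ has mean $m|S|/P$ and variance at most $Pm^2$.*

*Proof.* The mean follows from regularity. Write $i=(\alpha,\mu)$. The number of its neighbors in $S$ with first coordinate $s$ lies in $[0,m]$ and is a function of $\alpha s+\mu$. These $P$ random variables are pairwise independent, so their variances add. ∎

Given an allocation of $G(h,\tau)$, call layer $j$ *balanced* if, after discarding some set of impressions that may depend on $j$,

(i) $\sum|\mathrm{Alloc}_a-1|\le\tau M$, where the sum is over the advertisers of layer $j$, and

(ii) these advertisers receive at most $M/20$ in total from impressions of other layers.

**Lemma 2.** *If an allocation of $G(h,\tau)$ has $K$ levels and $b$ balanced layers, then $K\ge bJ/2$.*

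*Proof.* We may assume $K\le hJ\le P^{0.03}$. A *piece* is the set of advertisers with a given label in a given group. There are at most $P^{0.06}$ pieces. A piece is *large* if it has at least $P^{1.95}$ members. The other pieces cover at most $P^{1.98}\le P^2/10$ advertisers in each group.

Call an impression *typical* if, for every large piece $S$ in its own or a lower layer, $|N_i\cap S|$ is within a factor $1\pm\tau$ of the mean in Lemma 1. By Chebyshev's inequality, each such condition fails for at most a fraction $\tau^{-2}P^{-0.9}\le P^{-0.88}$ of an impression group. So at most $P^{-0.82}hM\le\tau M$ impressions are atypical.

Fix a balanced layer $j$. Discard the set of impressions from the definition, together with all atypical impressions. Condition (ii) still holds, and (i) holds with $2\tau M$ in place of $\tau M$. Call a piece of layer $j$ *good* if

- it is large,
- its average load lies in $[1-10\tau,1+10\tau]$, and
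- its average load from other layers is at most $1/4$.

The pieces violating these conditions cover at most $M/10$, $M/5$ and $M/5$ advertisers, respectively. The good pieces therefore cover at least $M/2$ advertisers, so there are at least $J/2$ of them. It remains to show that all good pieces, over all balanced layers, have different labels.

*Pieces in the same layer.* Let $w_{ic}$ be the share that $i$ gives each neighbor with label $c$. Set $w_{ic}=0$ if $i$ is discarded or has no such neighbor. Define

$$X_c=\sum_{i\text{ in layer }j}w_{ic},\qquad U_c=\sum_{i\text{ in layer }j+1}w_{ic}+\frac{\lceil P^{3/4}\rceil}{P}\sum_{i\text{ in layers}\ \ge j+2}w_{ic}.$$

Neither quantity depends on $z$. Consider a good piece with label $c$ in $A_{j,z}$. By typicality, its average load is within a factor $1\pm\tau$ of $X_cm_z/P+U_c$. Likewise, its average load from other layers is within a factor $1\pm\tau$ of $U_c$. Consequently

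$$|X_cm_z/P+U_c-1|\le12\tau,\qquad U_c\le\tfrac13,\qquad X_cm_z/P\ge\tfrac12.\tag{2}$$

Suppose $c$ also has a good piece in $A_{j,z'}$ with $z'>z$. The first inequality of (2), applied twice, gives $X_c(m_{z'}-m_z)/P\le24\tau$. But (1) and the last inequality of (2) give $X_c(m_{z'}-m_z)/P\ge25\tau$, a contradiction.

*Pieces in different layers.* By (1) and (2), $X_c\ge P^{1/2}/2$. So some typical impression $i$ of layer $j$ has

$$w_{ic}\ge\frac{X_c}{M}\ge\frac1{2JP^{3/2}}.$$

Suppose $c$ has a large piece in a lower layer. Then $i$ has at least $(1-\tau)P^{1.7}$ neighbors in that piece, and it gives $w_{ic}$ to each of them. The total is at least $(1-\tau)P^{0.2}/(2J)>1$, which is impossible. ∎

Next we show that a nearly perfect allocation balances many layers.

**Lemma 3.** *Let $\tau=16\delta$ and $k\le1/(80\delta)$. Take $k$ consecutive layers and discard all impressions outside them. If the advertisers of these layers satisfy $\sum\min\{1,\mathrm{Alloc}_a\}\ge(1-4\delta)kM$, then at least $k/2$ of the layers are balanced.*

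*Proof.* Let $D=\sum(1-\mathrm{Alloc}_a)_+\le4\delta kM$ be the total shortfall. The total load is at most $kM$, so $\sum|\mathrm{Alloc}_a-1|\le2D\le\tau kM/2$. Hence (i) holds in at least $k/2$ layers.

Now fix one of the layers, $j$. Within the chosen layers, the advertisers above $j$ are served only by impressions above $j$, and the two sets have equal size. Whatever these impressions send to layer $j$ therefore causes at least as much shortfall above $j$. This amount is at most $D\le M/20$, which proves (ii). ∎

**Proof of Theorem 1.** Let

$$k=\Big\lfloor\min\Big\{\frac1{80\delta},\frac1{8\lambda\ln n}\Big\}\Big\rfloor\ge1,$$

and take $G(k,16\delta)$. Admissibility ensures the conditions of Section 3. Put $N=kM$. We show that a nearly optimal fractional matching is nearly perfect, even when entropy is rewarded.

Let $y$ be a fractional matching of size $N-D$. Writing $j(\cdot)$ for the layer of a vertex, define

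$$\pi_i=3j(i)\ln n,\qquad \omega_a=\ln d_a-3j(a)\ln n,\qquad \xi_{ia}=e^{-\pi_i-\omega_a}.$$

Within a layer $\xi=y^*$, and on all other edges $\xi_{ia}\le n^{-3}$. So $\sum\xi_{ia}\le N+1$. Moreover,

$$\pi_i\ge0,\qquad -3k\ln n\le\omega_a\le0,\qquad \sum_i\pi_i+\sum_a\omega_a=\sum_a\ln d_a=H(y^*).$$

Summing the inequality $y\ln(1/y)\le y\ln(1/\xi)+\xi-y$ over the edges gives

$$H(y)\le\sum y_{ia}(\pi_i+\omega_a)+D+1\le H(y^*)+4kD\ln n+1.$$

Since $4k\lambda\ln n\le1/2$, we obtain $\Phi_\lambda(y)\le\Phi_\lambda(y^*)-D/2+\lambda$.

We also have $\Phi_\lambda(y^*)\le N+\lambda N\ln n\le9N/8$. If $y$ is within a factor $1-\delta$ of optimal, it follows that $D\le9\delta N/4+2\lambda\le4\delta N$.

Every allocation $x\ge y$ thus satisfies the hypothesis of Lemma 3. By Lemma 2 it needs at least $kJ/4$ levels. As $J=\Theta(\log n/\delta)$, the theorem follows. ∎

### 4.3. Edge weights (Proof of Theorem 2)

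**Upper bound.** A price is raised only if $p_a^+<(1+\delta)W\le2W$. So Algorithm 1 terminates, and it uses at most $1+\ln(1+2W)/\ln(1+\gamma)$ different prices. This is the claimed number of levels.

Raising a price can only decrease the numbers $\nu_i$. The advertiser whose price was raised therefore has load at least $C_a$ afterwards, and no other load decreases. Thus $p_a>0$ implies $\mathrm{Alloc}_a\ge C_a$ throughout.

Consider the final state. Since $x_{ia}\le1$, every edge has $p_a+\nu_i\ge r_{ia}$. Weak duality gives

$$\mathrm{OPT}\le\sum_aC_ap_a+\sum_i\nu_i.$$

If $x_{ia}>0$, then $p_a+\nu_i\le(1+\delta)r_{ia}$, so $1+p_a\le3r_{ia}$. Replacing $p_a$ by $p_a^+$ then increases the argument of $\varphi$ by at most $3\gamma$. Hence

$$x^-_{ia}\ge e^{-\delta}(x_{ia}+1/n)-1/n\ge(1-\delta)x_{ia}-\delta/n.\tag{3}$$

The same bound is trivial when $x_{ia}=0$.

We now define a fractional matching $y$ with $x^-\le y\le x$. If $\mathrm{Alloc}_a\ge C_a$, take on the edges of $a$ the convex combination of $x^-$ and $x$ whose load is exactly $C_a$. It exists by the stopping rule. For the other advertisers take $y=x$.

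Under $y$, every advertiser with $p_a>0$ is full. If $\nu_i>0$, then $\sum_ax_{ia}=1$, so (3) gives $\sum_ay_{ia}\ge1-2\delta$. Therefore

$$\sum r_{ia}y_{ia}\ge\frac1{1+\delta}\sum y_{ia}(p_a+\nu_i)\ge\frac{1-2\delta}{1+\delta}\,\mathrm{OPT}\ge(1-3\delta)\,\mathrm{OPT}.$$

**Lower bound.** Let $Q=1+\lfloor\log_2W\rfloor$ and $k=\lfloor1/(80\delta)\rfloor$. Then $Qk\le n^{0.002}\le P^{0.01}$, so $G(Qk,16\delta)$ is defined. Divide it into blocks $q=0,\dots,Q-1$, where block $q$ consists of layers $qk+1,\dots,(q+1)k$. In block $q$:

- give each advertiser capacity $2^q$;
- replace each impression by $2^q$ copies;
- give every edge at these copies weight $2^{Q-1-q}$.

All impressions can be matched within their blocks. Each block contributes $V=2^{Q-1}kM$, so $\mathrm{OPT}=QV$.

Let $x$ have $K$ levels, and let $y\le x$ be a fractional matching of weight at least $(1-\delta)QV$. Suppose that under $y$, a fraction $1-\ell_q$ of the capacity of block $q$ is filled by impressions of block $q$. The rest can be filled only from higher blocks, at no more than half the weight. So $y$ has weight at most $V\sum_q(1-\ell_q/2)$. It follows that $\sum_q\ell_q\le2\delta Q$, and at least $Q/2$ blocks have $\ell_q\le4\delta$.

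Average $x$ over the copies of each impression. All edges at an impression have the same weight, so the result is an allocation of the unweighted graph $G(Qk,16\delta)$ with $K$ levels. Lemma 3 applies to every block with $\ell_q\le4\delta$, which gives at least $Qk/4$ balanced layers. By Lemma 2,

$$K\ge QkJ/8=\Omega(\log n\log(2W)/\delta^2).\qquad∎$$

### 4.4. From levels to rounds (Proof of Theorem 3)

We modify the graph so that every advertiser starts close to its capacity. Put

$$k=\Big\lfloor\frac1{20000\,\delta}\Big\rfloor,\qquad\eta=\frac1{50k},\qquad\zeta=8\kappa^2\eta,\qquad\tau=1000\zeta.$$

For part (b), take $\kappa=1$. If $\delta_0$ is small enough, then $400\delta\le\eta\le800\delta$ and $\tau\le1/100$.

The instance $T$ is built on $G(3k,\tau)$, whose impressions we call *shared*. The shared impressions of layer $j$ get volume

$$v_j=\min\{j-1,\ k,\ 3k+1-j\}/k.$$

Each advertiser of layer $j$ gets capacity $100$ and a *private* impression of volume $100-v_j$, adjacent only to it. Using $y^*$ on the shared impressions fills all capacities, so $\mathrm{OPT}=300kM$. The *middle* layers $k+1,\dots,2k$ have $v_j=1$.

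Since $kJ=\Theta(\log n/(\kappa^2\delta^2))$, we can choose $c$ so that $12R+1<kJ/8$. For large $n_0$ we also have $R\ge1$.

**Lemma 4.** *If every impression of $T$ is split equally among its neighbors, all ratios lie in $[1-\eta,1+\eta]$.*

*Proof.* Let $\theta=6kP^{-1/4}\le1/k$. Apart from the complete bipartite graphs between consecutive layers, every vertex of $G(3k,\tau)$ has at most $\theta M$ neighbors. Since $v_1=0$, every shared impression of positive volume has degree in $[M,(1+\theta)M]$.

An advertiser of layer $j$ therefore receives between $v_{j+1}/(1+\theta)$ and $v_{j+1}$ from layer $j+1$, where $v_{3k+1}=0$. It receives at most $\theta$ from the other shared impressions. Its load differs from $100$ by at most $|v_{j+1}-v_j|+\theta\le2/k=100\eta$. ∎

Let $\mathrm{Flux}(x)$ be the sum, over the middle layers, of the volume each receives from other layers. It is linear in $x$.

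**Lemma 5.** *Let $x$ be an allocation of $T$ that assigns every impression fully.*

*(a) If $\mathrm{Flux}(x)\ge kM/50$, then $x$ is not $(1-\delta)$-approximate.*

*(b) Suppose all ratios under $x$ lie in $[1-\zeta,1+\zeta]$. Suppose also that some allocation $\hat x$ with fewer than $kJ/8$ levels satisfies $\sum_a|x_{ia}-\hat x_{ia}|\le\zeta$ for every shared $i$. Then $\mathrm{Flux}(x)\ge kM/50$.*

*Proof.* (a) Some layer $j$ receives at least $M/50$ from higher layers. The total capacity above $j$ equals the total volume of the impressions that have a neighbor above $j$. So at least $M/50=\mathrm{OPT}/(15000k)>\delta\,\mathrm{OPT}$ of the capacity is unused.

(b) Suppose $\mathrm{Flux}(x)<kM/50$. Multiply the shares of each shared impression under $\hat x$ by its volume. This gives an allocation $x'$ of $G(3k,\tau)$ with fewer than $kJ/8$ levels.

Under $x$, each middle advertiser has shared load within $100\zeta$ of $1$. Passing to $x'$ changes the shared loads by at most $3kM\zeta$ in total. So under $x'$, the middle advertisers satisfy

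$$\sum|\mathrm{Alloc}_a-1|\le103\zeta kM\le\tau kM/8,$$

and the flux is at most $kM/50+3\zeta kM\le kM/40$.

Thus at most $k/8$ middle layers violate (i), and at most $k/2$ violate (ii). At least $3k/8$ are balanced. By Lemma 2, $x'$ needs at least $3kJ/16$ levels, a contradiction. ∎

**Proof of Theorem 3(a).** Run the scheme on $T$. By symmetry, Lemma 4 applies in round $0$. By stability, all ratios lie in $[1-\kappa\eta,1+\kappa\eta]$ in every round.

Call a pair $(b,\rho)$ of a score and a ratio a *step* if some advertiser updates from it during the run. Its *interval* is the closed interval between $b$ and $F(b,\rho)$. Consider an advertiser that attains the highest score of rounds $0,\dots,R$, and one that attains the lowest. Both start at $0$, so the intervals of their first $R$ steps cover every score in these rounds. This is a family of at most $2R$ steps.

Fix one of these rounds, with scores $u$. For each advertiser $a$, choose a step $(b_a,\rho_a)$ from the family whose interval contains $u_a$. Let $\hat x$ be the allocation that $\sigma$ produces at scores $b$. By symmetry, $\hat x$ has at most $2R$ levels.

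We claim that $\hat x$ is close to the actual allocation. Fix a shared impression of degree $d$ and restrict all vectors to its neighbors. Let $S=\{a:\sigma_a(u)>\sigma_a(b)\}$, and write $\sigma_S$ for the total share of $S$. Let $u'_a$ be the upper endpoint of the interval of $a$ if $a\in S$, and the lower endpoint otherwise.

Raising scores in $S$ and lowering scores outside $S$ cannot decrease $\sigma_S$, by the substitutes property and because the shares sum to $1$. Hence

$$\|\sigma(u)-\sigma(b)\|_1=2\big(\sigma_S(u)-\sigma_S(b)\big)\le2\big(\sigma_S(u')-\sigma_S(b)\big)\le\|\sigma(u')-\sigma(b)\|_1.\tag{4}$$

Since $F(b_a,1)=b_a$, we can write $u'_a=F(b_a,\rho'_a)$ with $\rho'_a\in\{1,\rho_a\}$. Build a test instance on these $d$ advertisers. It has one impression of volume $1$ adjacent to all of them. Advertiser $a$ has capacity $C_a=2(\sigma_a(b)+1/d)$ and private volume $\rho'_aC_a-\sigma_a(b)\ge0$.

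At scores $b$, the ratios in the test instance are $\rho'_a$, so the next scores are $u'$. By stability, the next ratios lie within $\kappa^2\eta$ of $1$. Since $\sum_aC_a=4$,

$$\|\sigma(u')-\sigma(b)\|_1\le4(\kappa\eta+\kappa^2\eta)\le\zeta.$$

Together with (4), this verifies the hypotheses of Lemma 5(b). So the flux is at least $kM/50$ in each of rounds $0,\dots,R$, and hence in every convex combination of them. Lemma 5(a) completes the proof. ∎

**Proof of Theorem 3(b).** A monotone function has countably many discontinuities, so we can choose $B\in[2\eta,3\eta]$ with $g$ continuous at $1\pm B$. Let $\Delta=g(1-B)-g(1+B)$. We show that large $\Delta$ causes oscillation and small $\Delta$ causes slow progress on $T$.

*Case 1: $\Delta>6B$.* Take two advertisers of capacity $1$ that share an impression of volume

$$V=\frac{4B}{\tanh(\Delta/2)}\in[4B,\ 3/2].$$

Give them private volumes $1+B-V/2$ and $1-B-V/2$. Both lie in $[0,1]$ and the total volume is $2$, so $\mathrm{OPT}=2$.

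The initial loads are $1+B$ and $1-B$. After one update, the first score is lower than the second by $\Delta$. This moves volume $\frac V2\tanh(\Delta/2)=2B$, so the loads are exchanged. The next update makes the scores equal again.

The value is therefore $2-B<2(1-\delta)$ in every round. Because $g$ is continuous at $1\pm B$, the strict inequality persists through round $R$ under a small enough perturbation of the volumes to rational numbers.

*Case 2: $\Delta\le6B$.* Run the scheme on $T$. Write $e_a=\rho_a-1$ and $\Gamma(e)=-g(1+e)$. The function $\Gamma$ is nondecreasing and varies by at most $6B$ on $[-B,B]$. We find an interval that the errors $e_a$ never leave.

Let $\psi(e)=e-\frac2{25}\Gamma(e)$. Take a convergent sequence in $[-B,B]$ along which $\psi$ tends to its supremum on that interval, and call the limit $e_+$. Comparison with $\psi(B)$ gives $e_+\ge B-\frac{12}{25}B>\eta$.

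If $-B\le e\le e'<e_+$, then the sequence eventually exceeds $e'$, so $\psi(e)\le\sup\psi\le e_+-\frac2{25}\Gamma(e')$. That is,

$$\tfrac2{25}\big(\Gamma(e')-\Gamma(e)\big)\le e_+-e.\tag{5}$$

Using the infimum in the same way, we obtain $e_-\in[-B,-\eta)$ such that, for $e_-<e'\le e\le B$,

$$\tfrac2{25}\big(\Gamma(e)-\Gamma(e')\big)\le e-e_-.\tag{6}$$

By Lemma 4, all errors start in $(e_-,e_+)$. Suppose they lie there in some round, with extremes $e_{\min}$ and $e_{\max}$. The shared load of $a$ is at most $1+100B\le2$, which is $1/50$ of its capacity. The update multiplies this load by a factor between $\exp(\Gamma(e_{\min})-\Gamma(e_a))$ and $\exp(\Gamma(e_{\max})-\Gamma(e_a))$.

Both exponents have absolute value at most $6B\le1$, and $|\exp(t)-1|\le2|t|$ for $|t|\le1$. By (5), the new error of $a$ is therefore at most

$$e_a+\tfrac1{25}\big(\Gamma(e_{\max})-\Gamma(e_a)\big)\le e_a+\tfrac12(e_+-e_a)<e_+.$$

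By (6), it is likewise greater than $e_-$.

So all ratios stay in $[1-B,1+B]$, and each update changes a score by at most $6B$. In any of rounds $0,\dots,R$, round every score down to a multiple of $B$. The resulting proportional allocation has at most $12R+1<kJ/8$ levels. Each share changes by a factor between $\exp(-B)$ and $\exp(B)$, so each impression's allocation moves by at most $2B\le\zeta$ in $\ell_1$. By Lemma 5, the allocation of this round is not $(1-\delta)$-approximate. ∎
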